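Claude

*Autonomous unpublished manuscript*

*Research Article*

# Sharp Weight Conditions for W-Mappings of Infinitely Many Lipschitz Pseudocontractions in Mixed Equilibrium Problems

We study how far Joomwong's viscosity scheme extends from nonexpansive mappings to pseudocontractions $S_k$ that have a common fixed point and for which $I-S_k$ is $\ell$-Lipschitz. If each mapping enters the $W$-mapping once, no weights work for all such families. Suppose that each enters $m\ge2$ times in a row, with its second weight at least $\kappa$ times its first. We prove that all sufficiently small weights of this kind give the correct fixed point set for every family if and only if $m=2$ and $\kappa>4+\ell^2$, or $m\ge3$ and $\kappa>\ell$. The strong convergence theorem extends exactly when, in addition, $\kappa>1/2$. In particular, some constant weight works if and only if $m\ge3$ and $\ell<1$. For fixed $m$, the critical constant weight is asymptotic to $(1-\ell)^{2/(m-2)}$ as $\ell\uparrow1$. The counterexamples have dimension two or three.

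## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $F(S)$ is the fixed point set of a mapping $S$. For $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem of Ceng and Yao [1] asks for $x^*\in C$ with

$$\Theta(x^*,y)+\varphi(y)\ge\varphi(x^*),\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{MEP}(\Theta,\varphi)$ for its solution set. For $A:C\to H$, we write $\mathrm{VI}(A,C)$ for the set of $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. The mapping $A$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

In 2001, Shimoji and Takahashi [2] attached to mappings $T_n:C\to C$ and weights $t_n\in(0,1)$ the $W$-mappings

$$U_{n,n+1}=I,\qquad U_{n,j}=t_jT_jU_{n,j+1}+(1-t_j)I\quad(j=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.2}$$

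For nonexpansive $T_n$ with a common fixed point and $t_n\le b<1$, they proved that $Wx=\lim_nW_nx$ exists and that $F(W)=\bigcap_nF(T_n)$.

In 2010, building on Zhao and He [3], Joomwong [4] studied the scheme $x_1\in C$,

$$\begin{gathered}\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=s_nP_C(u_n-\lambda_nAu_n)+(1-s_n)x_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_C(y_n-\lambda_nAy_n).\end{gathered}\tag{1.3}$$

Here $f$ is a contraction of $C$, $A$ is $\alpha$-inverse-strongly monotone, and $\alpha_n,\beta_n,\gamma_n,s_n\in[0,1]$ and $r_n>0$ satisfy

(C1) $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;

(C2) $\limsup_n\beta_n<1$, $\liminf_ns_n>0$, and $\liminf_nr_n>0$;

(C3) $0<\inf_n\lambda_n\le\sup_n\lambda_n<2\alpha$.

For nonexpansive $T_n$, [4, Theorem 3.1] gives strong convergence to a common solution when one exists. That theorem also assumes that $\liminf\beta_n>0$, that $\limsup s_n<1/2$, and that the successive differences of $s_n,\lambda_n,r_n$ tend to zero. Later work relaxes control conditions of this kind; see [5, 6].

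The present paper concerns the nonexpansiveness assumption. A mapping $S$ is a pseudocontraction if $I-S$ is monotone. For $\ell>0$, put

$$\mathcal P_\ell(C)=\{S:C\to C:\ I-S\text{ is monotone and }\ell\text{-Lipschitz}\}.$$

Every $L$-Lipschitz pseudocontraction of $C$ lies in $\mathcal P_{1+L}(C)$. Che et al. [7], among others, adapted $W$-mappings to strict pseudocontractions, and Cegielski [8] studied compositions of strict pseudocontractions and demicontractions. A strict pseudocontraction becomes nonexpansive after suitable averaging with the identity [9]. This is false in $\mathcal P_\ell$, and there (1.2) fails for every choice of weights. Indeed, on $\mathbb C=\mathbb R^2$ take

$$T_1z=(1+it_2\ell)^{-1}z,\qquad T_2z=(1+i\ell)z,\qquad T_n=I\quad(n\ge3).\tag{1.4}$$

These mappings lie in $\mathcal P_\ell$ and have only the common fixed point $0$, but $W_n=I$ for $n\ge2$.

For a single Lipschitz pseudocontraction, Mann's iteration can fail [10], and the classical remedy of Ishikawa [11] is to use the mapping twice. His step is precisely $W_2$ with $T_1=T_2$ and $t_1\le t_2$. Korpelevich's extragradient method [12] rests on the same idea. Nemirovski [13] interpreted such steps as approximations of a resolvent, and Hsieh et al. [14] exploited an outer step much shorter than the inner one. Countable families of Lipschitz pseudocontractions have been treated by other schemes; see, for example, [15].

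This suggests leaving (1.2) and (1.3) unchanged and listing each member of a family $\{S_k\}$ in a *block* of $m\ge2$ consecutive positions:

$$T_{(k-1)m+j}=S_k\qquad(k\ge1,\ 1\le j\le m).\tag{1.5}$$

To the usual condition $t_n\in(0,b]$ we add one of Ishikawa's type,

$$t_{(k-1)m+2}\ge\kappa\,t_{(k-1)m+1}\qquad(k\ge1).\tag{1.6}$$

Ishikawa's estimate does not apply to these blocks, because each starts from a point produced by the other mappings. In fact, his values $m=2$, $\kappa=1$ fail for every $\ell>0$. We show that the exact threshold for the identity $F(W)=\bigcap_kF(S_k)$ is

$$\kappa_m(\ell)=\begin{cases}4+\ell^2,&m=2,\\ \ell,&m\ge3.\end{cases}\tag{1.7}$$

Theorem 3.1 proves the identity for $\kappa>\kappa_m(\ell)$ and small $b$, and proves strong convergence of (1.3) if also $\kappa>1/2$. Theorem 3.2 gives counterexamples at and below both thresholds. Theorem 3.3 finds the critical constant weight as $\ell\uparrow1$. The new ingredients are the block estimates and the matching examples. The passage from the estimates to strong convergence follows the usual method for quasi-nonexpansive mappings [5, 16].

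## 2. Preliminaries

As in [4], $\varphi$ is proper, convex, and lower semicontinuous, and we assume the following for all $x,y,z\in C$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We also assume:

(B) either $C$ is bounded, or for all $x\in H$ and $r>0$ there are a bounded set $D_x\subset C$ and $y_x\in C$ such that $\Theta(z,y_x)+\varphi(y_x)+r^{-1}\langle y_x-z,z-x\rangle<\varphi(z)$ for $z\in C\setminus D_x$.

These assumptions hold for $C=H$, $\Theta=0$, $\varphi=0$, with $y_x=x$ and $D_x=\{x\}$.

**Lemma 2.1** (see [4, Lemma 2.4] and [17]). *For $r>0$ and $x\in H$, exactly one point $z=J_rx\in C$ satisfies $\Theta(z,y)+\varphi(y)+r^{-1}\langle y-z,z-x\rangle\ge\varphi(z)$ for all $y\in C$. The mapping $J_r$ is firmly nonexpansive, and $F(J_r)=\mathrm{MEP}(\Theta,\varphi)$.*

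**Lemma 2.2** (see [18]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\theta_n)a_n+\epsilon_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, and $\sum|\epsilon_n|<\infty$. Then $a_n\to0$.*

The next fact is well known; the proof is Minty's argument.

**Lemma 2.3.** *If $S\in\mathcal P_\ell(C)$, then $F(S)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup z$, and $z_n-Sz_n\to0$, then $z\in F(S)$.*

*Proof.* Put $B=I-S$. Each $z\in F(S)$ satisfies $\langle By,y-z\rangle\ge0$ for all $y\in C$. Conversely, if $z\in C$ satisfies these inequalities, taking $y=z+h(Sz-z)$, dividing by $h$, and letting $h\downarrow0$ gives $Bz=0$. Both assertions follow from this description of $F(S)$ and monotonicity. □

For $0<\lambda<2\alpha$, the mapping $G_\lambda=P_C(I-\lambda A)$ is nonexpansive with fixed point set $\mathrm{VI}(A,C)$. For $p$ in this set and $z=G_\lambda u$, we have

$$\langle u-z,z-p\rangle\ge\lambda\langle Au-Ap,z-p\rangle\ge-\frac{\lambda}{4\alpha}\|u-z\|^2,$$

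and hence

$$\|G_\lambda u-p\|^2\le\|u-p\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|u-G_\lambda u\|^2.\tag{2.1}$$

We now examine one block of (1.2). Let $S\in\mathcal P_\ell(C)$, $B=I-S$, $p\in F(S)$, and $x,z_m\in C$. Define

$$z_{j-1}=(1-t_j)x+t_jSz_j\qquad(j=m,\dots,1),\tag{2.2}$$

and put

$$d_j=z_j-x,\qquad h_j=\langle d_j,p-x\rangle,\qquad Q_\rho(z)=\langle z-x,p-x\rangle-\rho\|z-x\|^2.$$

Since $\langle Bz_j,z_j-p\rangle\ge0$,

$$d_{j-1}=t_j(d_j-Bz_j),\qquad h_{j-1}\ge t_j\big(h_j-\langle Bz_j,d_j\rangle\big).\tag{2.3}$$

If all the weights equal $t$, substituting $tBz_j=td_j-d_{j-1}$ and iterating gives

$$h_0-\|d_0\|^2\ge t^m\big(h_m-\|d_m\|^2\big)+\sum_{j=1}^mt^{j-1}\langle d_{j-1},\delta_j\rangle,\qquad\delta_j:=d_j-d_{j-1}.\tag{2.4}$$

**Lemma 2.4.** *Assume either that $m=2$, $\rho>2+\ell^2/2$, and $0<\rho'<1/2$, or that $m\ge3$, $\rho>\ell$, and $0<\rho'<1$. There are $b,c\in(0,1)$, depending only on $m,\ell,\rho,\rho'$, such that every block (2.2) with weights in $(0,b]$ satisfies*

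$$Q_{\rho't_2/t_1}(z_0)\ge t_1\cdots t_m\,Q_\rho(z_m)+c\,t_1t_2\|x-Sx\|^2.\tag{2.5}$$

*Proof.* Put $\mu_j=t_1\cdots t_j$, $v=Bx$, and $e_j=Bz_j-Bx$. Thus $\|e_j\|\le\ell\|d_j\|$ and $\langle e_j,d_j\rangle\ge0$. Let

$$M=\mu_2\|v\|^2+\mu_m\|d_m\|^2,\qquad\Delta=Q_{\rho't_2/t_1}(z_0)-\mu_mQ_\rho(z_m).$$

The letter $K$ denotes constants depending only on $m$ and $\ell$. Iterating (2.3), we get

$$\Delta\ge\rho\mu_m\|d_m\|^2-\rho'\mu_2\|v+e_1-d_1\|^2-\sum_{j=1}^m\mu_j\langle v+e_j,d_j\rangle.\tag{2.6}$$

By (2.3), $\mu_j\|d_j\|\le(1+\ell)\mu_{j+1}\|d_{j+1}\|+\mu_{j+1}\|v\|$. Therefore

$$\mu_j\|d_j\|\le K\big(\mu_{j+1}\|v\|+\mu_m\|d_m\|\big)\le K\sqrt{\mu_{j+1}M}\qquad(1\le j<m).\tag{2.7}$$

In particular, $\mu_j\|d_j\|^2\le KbM$ for $1\le j<m$. So the terms $\mu_j\langle e_j,d_j\rangle$ with $j<m$ are at most $KbM$, and

$$\mu_2\|v+e_1-d_1\|^2\le\mu_2\|v\|^2+K\sqrt b\,M.$$

Also, $-\mu_1\langle v,d_1\rangle=\mu_2\|v\|^2-\mu_2\langle v,d_2-e_2\rangle$. Thus (2.6) yields

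$$\begin{aligned}\Delta\ge{}&(1-\rho')\mu_2\|v\|^2+\mu_m\big(\rho\|d_m\|^2-\langle e_m,d_m\rangle\big)\\&-\mu_2\langle v,d_2-e_2\rangle-\sum_{j=2}^m\mu_j\langle v,d_j\rangle-K\sqrt b\,M.\end{aligned}\tag{2.8}$$

Suppose first that $m\ge3$. By (2.7) for $j<m$, and directly for $j=m$,

$$\mu_j\|v\|\|d_j\|\le K\sqrt{\mu_3/\mu_2}\,M\le K\sqrt b\,M\qquad(2\le j\le m).$$

Hence $\Delta\ge(\min\{1-\rho',\rho-\ell\}-K\sqrt b)M$.

Suppose next that $m=2$, and write $d=d_2$, $e=e_2$. Apart from its last term, the right side of (2.8) is $\mu_2$ times

$$\begin{aligned}&(1-\rho')\|v\|^2+\rho\|d\|^2-\langle e,d\rangle-\langle v,2d-e\rangle\\&\quad=\Big(\frac12-\rho'\Big)\|v\|^2+\Big(\rho-2-\frac{\ell^2}2\Big)\|d\|^2+\frac12\|v-2d+e\|^2+\langle e,d\rangle+\frac12\big(\ell^2\|d\|^2-\|e\|^2\big).\end{aligned}$$

The last three terms are nonnegative. In both cases $\Delta\ge cM$ for small $b$ and $c$, which proves (2.5). □

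For the counterexamples, fix $\sigma,\tau\in(0,1)$ and use the periodic weights

$$t_{(k-1)m+1}=\sigma,\qquad t_{(k-1)m+j}=\tau\quad(2\le j\le m).\tag{2.9}$$

We use a model in which (2.3) is an equality. Let $E=\mathbb R$ or $E=\mathbb C$, with $\langle c,d\rangle=\operatorname{Re}(c\bar d)$. Call a function $g(d)=\omega d+c$ on $E$ *admissible* in either of the following cases:

(i) $E=\mathbb R$ and $0\le\omega<\ell$;

(ii) $E=\mathbb C$, $\omega\in i\mathbb R$, and $|\omega|<\ell$.

A *model step* with weight $t$ is the following mapping of $\mathbb R\times E$:

$$(h,d)\longmapsto t\big(h-\langle g(d),d\rangle,\ d-g(d)\big).\tag{2.10}$$

A *model block* consists of $m$ steps with the same admissible $g$ and with weights $\tau,\dots,\tau,\sigma$, in this order. For model steps of equal weight, (2.4) holds with equality.

**Lemma 2.5.** *Suppose that $N$ model blocks lead from $(0,0)$ to $(h,d)$. Put $H=\mathbb R\times E$ and $\bar x=(1,0)$. For small $\epsilon>0$ there are $R_1,\dots,R_N\in\mathcal P_\ell(H)$, all fixing $0$, such that the mapping $V=W_{mN}$ built from them by (1.5) and (2.9) satisfies*

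$$V\bar x=\big(1-\epsilon^2h+o(\epsilon^2),\ \epsilon d+o(\epsilon)\big).\tag{2.11}$$

*Proof.* For each admissible $g$ we construct a monotone $\ell$-Lipschitz mapping $B:H\to H$ with $B0=0$ such that

$$B(1-\epsilon^2h,\epsilon d)=\big(-\epsilon^2\langle g(d),d\rangle+o(\epsilon^2),\ \epsilon g(d)+o(\epsilon)\big),\tag{2.12}$$

uniformly for $(h,d)$ in bounded sets. In the coordinates $u=(1-\epsilon^2h,\epsilon d)$, the step $u\mapsto(1-t)\bar x+t(u-Bu)$ then converges locally uniformly to (2.10). The lemma follows by taking the mappings $I-B$, with the first model block innermost.

If $E=\mathbb C$, put

$$B(\xi,\eta)=\big(-\epsilon\langle c,\eta\rangle,\ \omega\eta+\epsilon c\xi\big).$$

This linear mapping is skew, has norm at most $|\omega|+\epsilon|c|<\ell$ for small $\epsilon$, and satisfies (2.12).

If $E=\mathbb R$, identify $H$ with $\mathbb C$. Let $\psi$ be the continuous $2\pi$-periodic function that equals $\epsilon c+\omega\theta$ for $|\theta|\le\sqrt\epsilon$, is constant on each of $[\sqrt\epsilon,3\pi/4]$ and $[-3\pi/4,-\sqrt\epsilon]$, and is affine on $[3\pi/4,5\pi/4]$. Its slope on the last interval is $-\nu$, where $\nu=4\omega\sqrt\epsilon/\pi$. Let $Z$ be the closed convex cone of arguments in $[3\pi/4,5\pi/4]$, and put

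$$Bu=i\psi(\arg u)\,u+\nu P_Zu,\qquad B0=0.\tag{2.13}$$

This mapping is continuous, and it is $C^1$ off finitely many rays. In the polar frame, the derivative of its first summand is

$$\begin{pmatrix}0&-\psi\\ \psi&\psi'\end{pmatrix}.$$

The symmetric part of this matrix is positive semidefinite outside $Z$ and at least $-\nu I$ inside $Z$. The second summand is monotone and has derivative $\nu I$ inside $Z$. Thus the derivative of $B$ has positive semidefinite symmetric part and norm at most $\omega+O(\sqrt\epsilon)$.

Integrating along segments that meet the exceptional rays in finitely many points, and then using continuity, we find that $B$ is monotone and $\ell$-Lipschitz for small $\epsilon$. Finally, $P_Z$ vanishes near $\bar x$, and $\arg(1-\epsilon^2h+i\epsilon d)=\epsilon d+O(\epsilon^3)$. This gives (2.12). □

We say that the weights *admit a false solution in $H$* if there are $\{S_k\}\subset\mathcal P_\ell(H)$ with $\bigcap_kF(S_k)=\{0\}$ and a point $\bar x\ne0$ with the following properties:

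(F1) $W_n\bar x=\bar x$ for all large $n$;

(F2) for $C=H$, $\Theta=0$, $\varphi=0$, $A=0$, $f\equiv\bar x$, and any parameters satisfying (C1)–(C3) with all $\alpha_n<1$, some starting point in (1.3) gives $x_n=\bar x$ for all large $n$.

**Lemma 2.6.** *If finitely many model blocks lead from $(0,0)$ to a state with $h<0$, then the weights (2.9) admit a false solution in $H=\mathbb R\times E$.*

*Proof.* Fix $\epsilon$ in Lemma 2.5 so that $\langle V\bar x-\bar x,\bar x\rangle>0$. Take a two-dimensional subspace $\Pi$ containing $\bar x$ and $V\bar x$. Identify it isometrically with $\mathbb C$ so that $\bar x=1$. Then $V\bar x=1+\eta$ with $\operatorname{Re}\eta>0$.

Let $I-S_1$ be multiplication by $\zeta\in\mathbb C$ on $\Pi$ and by $\operatorname{Re}\zeta$ on $\Pi^\perp$. Let $S_2,S_3,\dots$ consist of $J$ copies of $I$, then $R_1,\dots,R_N$, and then $I$ forever. Put $\mu=\sigma\tau^{m-1}$ and $n_0=m(J+N+1)$. For $n\ge n_0$ we have $U_{n,m+1}\bar x=1+\mu^J\eta$, and so

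$$W_n\bar x-\bar x=(1-\zeta)^m\big(\mu^{J+1}\eta-\chi(\zeta)\big),\qquad\chi(\zeta)=\sigma\zeta\sum_{j=0}^{m-1}\tau^j(1-\zeta)^{j-m}.$$

The function $\chi$ is holomorphic near $0$, with $\chi(0)=0$ and $\chi'(0)>0$. For large $J$, the equation $\chi(\zeta)=\mu^{J+1}\eta$ therefore has a solution

$$\zeta=(1+o(1))\,\mu^{J+1}\eta/\chi'(0).$$

It satisfies $\operatorname{Re}\zeta>0$ and $|\zeta|\le\ell$. Hence $S_1\in\mathcal P_\ell(H)$, $F(S_1)=\{0\}$, and (F1) holds.

Next, we prove (F2). If $\Lambda_{n,j}$ and $\ell_j$ are the Lipschitz constants of $U_{n,j}-I$ and $T_j-I$, then

$$\Lambda_{n,j}\le t_j\big((1+\ell_j)\Lambda_{n,j+1}+\ell_j\big).$$

The blocks of $R_1,\dots,R_N$ give a bound independent of $J$, and the identity blocks multiply it by $\mu^J$. Thus $\sup_n\Lambda_{n,1}=O(\mu^J+|\zeta|)<1$ for large $J$.

With the data of (F2), the scheme reads

$$x_{n+1}=\alpha_n\bar x+(1-\alpha_n)x_n+\gamma_n(W_nx_n-x_n).$$

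Since $\gamma_n\le1-\alpha_n$ and $\alpha_n<1$, each step is a bijection of $H$ by the contraction principle. Choose $x_1$ so that $x_{n_0}=\bar x$. Then $x_n=\bar x$ for all $n\ge n_0$. □

## 3. Main Results

**Theorem 3.1.** *Let $\ell>0$, $m\ge2$, and $\kappa>\kappa_m(\ell)$. There is $b=b(\ell,m,\kappa)\in(0,1)$ with the following property. Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $\{S_k\}\subset\mathcal P_\ell(C)$ have a common fixed point. Define $W_n$ by (1.2) and (1.5), with any weights $t_n\in(0,b]$ satisfying (1.6).*

*(a) The limit $Wx=\lim_nW_nx$ exists for all $x\in C$, and $F(W)=\bigcap_kF(S_k)$.*

*(b) Suppose also that $\kappa>1/2$. Let $\Theta$ and $\varphi$ be as in Section 2, let $A$ be $\alpha$-inverse-strongly monotone, and let $f:C\to C$ be a contraction. Assume (C1)–(C3) and*

$$\Omega:=\bigcap_kF(S_k)\cap\mathrm{VI}(A,C)\cap\mathrm{MEP}(\Theta,\varphi)\ne\emptyset.$$

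*Then every sequence generated by (1.3) converges strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$.*

*Proof.* If $m=2$, choose $\rho$ with $2+\ell^2/2<\rho<\kappa/2$. If $m\ge3$, choose $\rho$ with $\ell<\rho<\kappa$. When $\kappa>1/2$, take also $\rho>1/2$. Apply Lemma 2.4 with $\rho'=\rho/\kappa$, and decrease $b$ so that $b(1+\ell)\le1/2$.

Let $x\in C$ and $p\in\bigcap_kF(S_k)$. Each $T_n$ is $(1+\ell)$-Lipschitz, and $\|T_nx-x\|\le\ell\|x-p\|$. Hence $\|W_{n+1}x-W_nx\|\le2^{-n-1}\|x-p\|$. So $Wx$ exists, and

$$\|W_nx-Wx\|\le2^{-n}\|x-p\|.\tag{3.1}$$

By (1.6), the index of $Q$ on the left of (2.5) is at least $\rho$ in every block. We may replace it by $\rho$, since $Q_\rho$ is nonincreasing in $\rho$. Apply (2.5) to the $N$ blocks of $W_{mN}x$, starting from $Q_\rho(x)=0$, and let $N\to\infty$. We obtain constants $c_k>0$, independent of $x$ and $p$, such that

$$\langle Wx-x,p-x\rangle\ge\rho\|Wx-x\|^2+\sum_{k=1}^\infty c_k\|x-S_kx\|^2.\tag{3.2}$$

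Thus $F(W)\subset\bigcap_kF(S_k)$. The reverse inclusion is immediate, and (a) follows. The rest of the proof uses the weights only through (3.1) and (3.2), with $\rho>1/2$.

Next, we show that $\{x_n\}$ is bounded. The set $\Omega$ is closed and convex by Lemmas 2.1 and 2.3, so the contraction $P_\Omega f$ has a unique fixed point $x^*$. Put $G_n=G_{\lambda_n}$, $v_n=G_ny_n$, and $\nu=1-\sup_n\lambda_n/(2\alpha)>0$. Since $u_n=J_{r_n}x_n$, Lemma 2.1, (2.1), (3.2), and convexity of the squared norm give $\|v_n-x^*\|\le\|x_n-x^*\|$ and

$$\|Wv_n-x^*\|^2\le\|x_n-x^*\|^2-D_n,\tag{3.3}$$

where

$$\begin{aligned}D_n={}&s_n\|x_n-u_n\|^2+s_n\nu\|u_n-G_nu_n\|^2+\nu\|y_n-v_n\|^2\\&+(2\rho-1)\|Wv_n-v_n\|^2+2\sum_kc_k\|v_n-S_kv_n\|^2.\end{aligned}$$

Let $\beta<1$ be the contraction coefficient of $f$. By (3.1) and (3.3),

$$\|x_{n+1}-x^*\|\le(1+2^{-n})\max\Big\{\|x_n-x^*\|,\frac{\|f(x^*)-x^*\|}{1-\beta}\Big\}.$$

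Hence $\{x_n\}$ is bounded.

Put $a_n=\|x_n-x^*\|^2$ and $\xi_n=\langle f(x^*)-x^*,x_{n+1}-x^*\rangle$. Apply $\|y+z\|^2\le\|y\|^2+2\langle z,y+z\rangle$ with $y+z=x_{n+1}-x^*$ and $z=\alpha_n(f(x^*)-x^*)$. By convexity, (3.1), and (3.3), there is a constant $K$ with

$$a_{n+1}\le\big(1-(1-\beta^2)\alpha_n\big)a_n+2\alpha_n\xi_n-\gamma_nD_n+K2^{-n}.\tag{3.4}$$

Next, we show that for every $\eta>0$,

$$2\alpha_n\xi_n-\gamma_nD_n\le\eta\alpha_n\quad\text{for all large }n.\tag{3.5}$$

Suppose that this fails along a subsequence. Along it, $\xi_n>\eta/2$. Also $D_n\to0$, because $\alpha_n\to0$, $\{\xi_n\}$ is bounded, and $\liminf\gamma_n>0$. Passing to a further subsequence, assume that $x_n\rightharpoonup z$ and $\lambda_n\to\lambda\in(0,2\alpha)$.

From $D_n\to0$, (C2), and (3.1), the distances from $x_n$ to $u_n$, $G_nu_n$, $y_n$, $v_n$, $W_nv_n$, and $x_{n+1}$ all tend to zero. Moreover, $v_n-S_kv_n\to0$ for every $k$, and $u_n-G_\lambda u_n\to0$. The identity $u_n=J_1(u_n+(x_n-u_n)/r_n)$ gives

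$$\|u_n-J_1u_n\|\le\|x_n-u_n\|/r_n\longrightarrow0.$$

Lemma 2.3, applied to $S_k$, $G_\lambda$, and $J_1|_C$, now shows that $z\in\Omega$. Hence $\xi_n\to\langle f(x^*)-x^*,z-x^*\rangle\le0$, a contradiction.

Finally, by (3.4) and (3.5), Lemma 2.2 applies to a tail of the sequence $\max\{a_n-\eta/(1-\beta^2),0\}$. Since $\eta$ is arbitrary, $a_n\to0$. □

Neither restriction on $\kappa$ can be weakened, even to equality.

**Theorem 3.2.** *Let $\ell>0$ and $m\ge2$, and use the weights (2.9) with any $\sigma,\tau\in(0,1)$.*

*(a) If $\tau/\sigma\le\ell$, the weights admit a false solution in $\mathbb R^2$.*

*(b) If $m=2$ and $\tau/\sigma\le4+\ell^2$, the weights admit a false solution in $\mathbb R^3$.*

*(c) If $\tau/\sigma\le1/2$, there are data on $\mathbb R^2$ with $\{S_k\}\subset\mathcal P_\ell$ and $\Omega=\{0\}$, and parameters satisfying all the control conditions of [4], for which $\|x_n\|\to\infty$ whenever $x_1\ne0$.*

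*Proof.* Start from $(0,0)$ with a model block for $g\equiv-1$, which is admissible for both choices of $E$. If its last weight were also $\tau$, we would have $0=d_m<d_{m-1}<\dots<d_0$, and equality in (2.4) would give $h_0<d_0^2$. The actual last weight multiplies both coordinates by $\sigma/\tau$. We therefore reach a state with

$$d\ne0,\qquad h<\frac\tau\sigma|d|^2.\tag{3.6}$$

(a) Take $E=\mathbb R$. By (3.6), there is $\omega\in(0,\ell)$ with $h<\omega d^2$. Apply a block with $g(d)=\omega d$. Each step replaces $h$ by a positive multiple of $h-\omega d^2$. So $h$ becomes negative at the first step and remains negative. Lemma 2.6 applies.

(b) Take $E=\mathbb C$. For $g(d)=\omega d+c$ with $\omega\in i\mathbb R$, a block sends $(h,d)$ to

$$h'=\sigma\tau\big(h-\langle c,(2-\omega)d-c\rangle\big),\qquad d'=\sigma\big(\tau(1-\omega)((1-\omega)d-c)-c\big).$$

For the given incoming state, choose $c=\theta(2-\omega)d$ with $0<\theta<1$. Then

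$$h'\le\sigma\tau\big(h-4\theta(1-\theta)|d|^2\big),\qquad d'=\sigma q\,d,$$

where $q$ depends only on $\theta,\omega,\tau$. As $\theta\to1$ and $\omega\to i\ell$,

$$|q|^2\longrightarrow(2+\tau)^2+(1+\tau)^2\ell^2>4+\ell^2\ge\tau/\sigma.$$

We can thus fix $\theta<1$ and an admissible $\omega$ such that $|d'|^2\ge\sigma\tau|d|^2$. Starting from the state $(h,d)$ in (3.6), after $k$ such blocks the first coordinate is at most

$$(\sigma\tau)^k\big(h-4k\theta(1-\theta)|d|^2\big).$$

This is negative for large $k$, and Lemma 2.6 applies.

(c) Realize only the first block, with $E=\mathbb R$. By (2.13), this means $S_1u=(1+i\epsilon)u$ on $\mathbb C$. Let $S_k=I$ for $k\ge2$. For small $\epsilon$, each $W_n$ is multiplication by a number with positive real part, and for $n\ge m$ this is a fixed number $w$. By (2.11) and (3.6),

$$|w|^2=1+\epsilon^2(d^2-2h)+o(\epsilon^2)>1.$$

Choose $\bar\beta\in(0,1)$ with $|\bar\beta+(1-\bar\beta)w|>1$. Let $\Theta,\varphi,A,f$ vanish, and put

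$$\beta_n=\bar\beta,\quad\alpha_n=\frac{1-\bar\beta}{n+1},\quad\gamma_n=1-\alpha_n-\beta_n,\quad s_n=\frac14,\quad r_n=1,\quad\lambda_n=\alpha.$$

Each step of (1.3) multiplies $x_n$ by a nonzero number, and these numbers tend to $\bar\beta+(1-\bar\beta)w$. Hence $\|x_n\|\to\infty$. □

For a constant weight, the preceding theorems require $m\ge3$ and $\ell<1$. We now find how small the weight must be near $\ell=1$.

**Theorem 3.3.** *Let $m\ge3$ and $0<\eta<1$. There is $\ell_0=\ell_0(m,\eta)\in(0,1)$ such that the following hold for $\ell_0<\ell<1$ and $t_n\equiv t\in(0,1)$.*

*(a) If $t^{m-2}\le(1-\eta)(1-\ell)^2$, both conclusions of Theorem 3.1 hold for this weight.*

*(b) If $t^{m-2}\ge(1+\eta)(1-\ell)^2$, the weights admit a false solution in $\mathbb R^2$.*

*Proof.* Put $\varepsilon=1-\ell$.

(a) Let $\rho=1-\varepsilon/2>1/2$. For small $\varepsilon$ we have $t\le1/6$, so (3.1) holds. It remains to prove (3.2). Consider a block (2.2), and put

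$$w=Sz_1-x,\qquad y=z_m-z_1,\qquad a=Sz_m-Sz_1.$$

Since $\|y-a\|\le\ell\|y\|$, we have

$$\|a\|\le2\|y\|,\qquad\langle a,y\rangle\ge\max\Big\{\varepsilon\|y\|^2,\frac12\|a\|^2\Big\}.\tag{3.7}$$

Below, $K$ denotes constants depending only on $m$. We have $d_0=tw$, $\delta_1+\dots+\delta_{m-1}=ta$, and $\|\delta_j\|\le2t\|\delta_{j+1}\|$ for $j<m$. As $2t\le1/3$, these give $\|\delta_{m-1}\|\le2t\|a\|$. Since also $y=\delta_2+\dots+\delta_m$, it follows that

$$\|\delta_j\|\le Kt^{m-j}\|a\|\quad(j<m),\qquad\|\delta_m-y\|\le Kt\|a\|.$$

Write $d_{j-1}=tw+(\delta_1+\dots+\delta_{j-1})$. The bracket equals $ta$ for $j=m$, and has norm at most $Kt^2\|a\|$ for $j<m$. Hence

$$\sum_{j=1}^mt^{j-1}\langle d_{j-1},\delta_j\rangle\ge t^m\Big\{\langle a,y\rangle-Kt\|a\|^2-\|w\|\big(\|y\|+K\|a\|\big)\Big\}.\tag{3.8}$$

From $d_m=y+tw+\delta_1$ we also get

$$\|d_m\|^2\le(1+Kt)\|y\|^2+Kt\|w\|^2.\tag{3.9}$$

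Put $X=\sqrt\varepsilon\,t\|w\|$ and $Y=(t^m\langle a,y\rangle)^{1/2}$. Since $Q_\rho(z_j)=h_j-\|d_j\|^2+(\varepsilon/2)\|d_j\|^2$, combining (2.4) with (3.7)–(3.9) gives

$$Q_\rho(z_0)-t^mQ_\rho(z_m)\ge\frac{1-Kt}2(X^2+Y^2)-\frac{t^{m/2-1}}{\varepsilon}\big(1+K\sqrt\varepsilon\big)XY.$$

By assumption, $t^{m/2-1}/\varepsilon\le\sqrt{1-\eta}$, and $t\to0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, the right side is therefore at least a positive multiple of $X^2+Y^2$. Moreover,

$$\|x-Sx\|\le\|w\|+2\|d_1\|\le K(\|w\|+\|y\|).$$

Thus $Q_\rho(z_0)\ge t^mQ_\rho(z_m)+c\|x-Sx\|^2$ for some $c=c(m,\ell,t)>0$. Applying this block by block proves (3.2).

(b) Put $s=t^{m/2}$. We first note that $\varepsilon(1+s)<s/t$ for small $\varepsilon$. This is clear if $s/t>2\varepsilon$. Otherwise $s\le2\varepsilon$, and it follows from $s/t\ge\sqrt{1+\eta}\,\varepsilon$. So we may choose $q\in(\varepsilon,1)$ with

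$$q(1+s)<s/t.\tag{3.10}$$

Take $E=\mathbb R$, and let $(h_m,d_m)$ be a state with $d_m\ne0$. By symmetry, assume that $d_m>0$. Apply a model block with the admissible function $g(d)=(1-q)d+c$. Its output $d_0$ is a nonconstant affine function of $c$, so we can arrange that $d_0=-sd_m$.

The increments satisfy $\delta_j=tq\,\delta_{j+1}$ and have sum $D=(1+s)d_m$, so they are positive. Therefore

$$d_{j-1}-d_0=\delta_1+\dots+\delta_{j-1}\le(tq)^{m-j+1}D.$$

Since $d_0<0$, we obtain

$$\sum_{j=1}^mt^{j-1}d_{j-1}\delta_j\le t^{m-1}d_0D+t^mqD^2.$$

Insert this into the equality (2.4), and divide by $d_0^2=t^md_m^2$:

$$\frac{h_0}{d_0^2}\le\frac{h_m}{d_m^2}-(1+s)\Big(\frac st-q(1+s)\Big).$$

By (3.10), each such block lowers $h/d^2$ by at least a fixed positive amount. Starting from (3.6), we reach $h<0$ after finitely many blocks. Lemma 2.6 completes the proof. □

Taking $\tau=\kappa\sigma$ with $\sigma$ small in Theorem 3.2, we obtain the following characterization.

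**Corollary 3.4.** *Fix $\ell,\kappa>0$ and $m\ge2$. There is $b\in(0,1)$ for which conclusion (a) of Theorem 3.1 holds for all the spaces, families, and weights considered there if and only if $\kappa>\kappa_m(\ell)$. There is such a $b$ for the strong convergence conclusion if and only if $\kappa>\max\{\kappa_m(\ell),1/2\}$.*

Taking $\kappa=1$, and using (1.4) for $m=1$, we obtain the case of constant weights.

**Corollary 3.5.** *Fix $\ell>0$ and $m\ge1$. Some constant weight gives both conclusions of Theorem 3.1 for all families in $\mathcal P_\ell$ with a common fixed point, listed as in (1.5), if and only if $m\ge3$ and $\ell<1$. For fixed $m\ge3$, the supremum of these weights is*

$$(1+o(1))\,(1-\ell)^{2/(m-2)}\qquad(\ell\uparrow1).$$

For $S_k=I-\lambda B_k$, where the $B_k:H\to H$ are monotone and $L$-Lipschitz, the condition $\ell<1$ is the extragradient restriction $\lambda L<1$. With a constant weight, however, the $W$-mapping needs three consecutive evaluations of each operator, where the extragradient method needs two.

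Letting the weights depend on the block, we can dispense with a common Lipschitz constant.

**Corollary 3.6.** *For every sequence $\ell_k>0$ there are weights $t_n\in(0,1/2]$ such that, with $m=2$, both conclusions of Theorem 3.1 hold for all families $S_k\in\mathcal P_{\ell_k}(C)$ with a common fixed point.*

*Proof.* Put $\rho_0=1$ and $\rho_k=3+\ell_k^2$. Let $b_k$ be given by Lemma 2.4 for $\ell=\ell_k$, $\rho=\rho_k$, and $\rho'=1/4$. Define

$$t_{2k}=\min\Big\{b_k,\frac1{2(1+\ell_k)}\Big\},\qquad t_{2k-1}=\frac{t_{2k}}{4\rho_{k-1}}.$$

Then (3.1) holds as before. For block $k$, inequality (2.5) has $Q_{\rho_{k-1}}$ on the left and $Q_{\rho_k}$ on the right. Iterating it gives (3.2) with $\rho=1$, and the proof of Theorem 3.1 applies. □
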